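\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of the large deviation principle\\ for the lasso diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small {\bf Abstract:} This note gives a short proof of the large
deviation principle of Dermoune, Es-Sebaiy and Ouknine \cite{DEO} for the
diffusion $dx^\eps=-\{A^\top(Ax^\eps-y)+\mu\sgn(x^\eps)\}dt+\eps\,dw$ on
$[0,1]$. The matrix $A$, the vector $y$, the number $\mu>0$ and the
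deterministic starting point are arbitrary. One differential inequality shows
that the driving paths for which the equation has a solution form a closed
set, on which the solution depends continuously on the driving path.
Schilder's theorem then gives both bounds, with an explicit rate function.}

\section{Introduction}

Fix a vector $y\in\R^n$, an $n\times d$ matrix $A$, a number $\mu>0$ and a
starting point $a\in\R^d$. Write $\|\cdot\|$ and $\|\cdot\|_1$ for the
$\ell^2$ and $\ell^1$ norms. For real $u$, the set $\sgn(u)$ is $\{1\}$,
$\{-1\}$ or $[-1,1]$ according as $u>0$, $u<0$ or $u=0$. For $x\in\R^d$ put
\[
\sgn(x)=\prod_{i=1}^d\sgn(x_i),\qquad g(x)=-A^\top(Ax-y),\qquad
b(x)=g(x)-\mu\sgn(x).
\]
The box $-b(x)$ is the subdifferential of the lasso objective
$\frac12\|Ax-y\|^2+\mu\|x\|_1$ of \cite{Tib}. The lasso diffusion is given by
\begin{equation}\label{sde}
dx^\eps\in b(x^\eps)\,dt+\eps\,dw,\qquad x^\eps(0)=a,\qquad t\in[0,1],
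\end{equation}
where $w$ is a standard Brownian motion in $\R^d$. Its drift jumps across
every coordinate hyperplane.

Let $E=C([0,1],\R^d)$ with the uniform norm. We prove that, as $\eps\to0$,
the laws of $x^\eps$ satisfy the large deviation principle (LDP) in $E$ with
speed $\eps^{-2}$ and rate function
\begin{equation}\label{rate}
I(\varphi)=\frac12\int_0^1\dist\bigl(\dot\varphi(t),b(\varphi(t))\bigr)^2dt
\end{equation}
for absolutely continuous $\varphi$ with $\varphi(0)=a$, and
$I(\varphi)=+\infty$ for all other $\varphi$. This is the main result of
\cite{DEO}. Section~\ref{forms} recovers the forms in which it is stated
there, and restores a factor $\frac12$ missing from its final formula.

Drifts that jump across a single hyperplane were treated in \cite{BDE,CS}. The
proof in \cite{DEO} follows \cite{BDE}: it uses the Bou\'e--Dupuis formula,
weak limits of controls and occupation measures, a time change, and piecewise
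linear approximation of paths. The LDP, with the rate written as an infimum
over controls, is also a case of the theorem of Ren, Xu and Zhang
\cite[Theorem 3.1]{RXZ} on multivalued equations, proved by weak convergence
and moment estimates.

The closest earlier approach transfers Schilder's theorem through a continuous
solution map. This is classical for Lipschitz drifts \cite{FW}. According to
\cite{RXZ}, C\'epa used it for multivalued equations in dimension one; see
\cite[Theorem 3.11]{Sri} for a recent use in Hilbert space. For \eqref{sde},
such a map can be obtained from the multivalued Skorokhod problem, solved by
C\'epa \cite{Cepa} and R\u{a}\c{s}canu \cite{Ras}; the absolute continuity of
its finite variation term is proved in \cite{DOR}. The work then lies in
constructing the map. In \cite[Theorem 4]{Ras} this takes the existence theory
for maximal monotone operators, a smoothing of the input, and an a priori
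bound on the solution and on the total variation of its drift term.

We keep the transfer idea and R\u{a}\c{s}canu's energy computation
\cite[(12)]{Ras}, and remove the construction. Two observations allow this.
First, for the lasso drift the energy estimate can be written with a right
side that involves only the inputs, so no a priori bound and no Gronwall
argument is needed. Second, the transfer requires only that the set of inputs
having a solution be closed, so no equation has to be solved or approximated.
The only result we quote for the LDP is Schilder's theorem.

\section{Preliminary results}

We call $x\in E$ a \emph{solution with input} $f\in E$ if there is a
measurable $s:[0,1]\to\R^d$ such that
\begin{equation}\label{eq}
x(t)=f(t)+\int_0^t\{g(x(r))-\mu s(r)\}\,dr\quad\text{for all }t,
\qquad s(t)\in\sgn(x(t))\quad\text{a.e.}
\end{equation}
A solution of \eqref{sde} is a continuous process that is almost surely a
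solution with input $a+\eps w$. This covers every way of assigning a value in
$[-1,1]$ to the sign of $0$.

\begin{lemma}\label{energy}
Let $x,\tilde x$ be solutions with inputs $f,\tilde f$, and let
$\delta=f-\tilde f$. Then for all $t\in[0,1]$,
\[
\|x(t)-\tilde x(t)-\delta(t)\|^2\le
\int_0^t\Bigl(\tfrac12\|A\delta(r)\|^2+4\mu\|\delta(r)\|_1\Bigr)dr.
\]
\end{lemma}

\begin{proof}
Put $e=x-\tilde x$. By \eqref{eq}, the path $e-\delta$ is Lipschitz, vanishes
at $0$, and has derivative $-A^\top Ae-\mu(s-\tilde s)$ a.e. Hence, a.e.,
\[
\frac12\frac{d}{dt}\|e-\delta\|^2
=\langle A\delta-Ae,Ae\rangle-\mu\langle e,s-\tilde s\rangle
+\mu\langle\delta,s-\tilde s\rangle .
\]
The first term is at most $\frac14\|A\delta\|^2$, by completing the square.
We have $\langle e,s-\tilde s\rangle\ge0$ because $\sgn$ is nondecreasing. The
last term is at most $2\mu\|\delta\|_1$ because $|s_i-\tilde s_i|\le2$. Now
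integrate.
\end{proof}

Let $D\subset E$ be the set of inputs that have a solution. By
Lemma~\ref{energy}, each $f\in D$ has exactly one solution $\Phi(f)$, and the
map $\Phi:D\to E$ is uniformly continuous.

\begin{lemma}\label{closed}
The set $D$ is closed in $E$.
\end{lemma}

\begin{proof}
Let $f^m\in D$ converge to $f$. By uniform continuity, the solutions
$x^m=\Phi(f^m)$ form a Cauchy sequence; call its limit $x$. By \eqref{eq}, the
corresponding integrals $k^m(t)=\int_0^ts^m(r)\,dr$ converge uniformly to a
path $k$ with
\[
x(t)=f(t)+\int_0^tg(x(r))\,dr-\mu k(t).
\]
Like $k_i^m$, each coordinate $k_i$ is $1$-Lipschitz and vanishes at $0$. So
$k(t)=\int_0^ts(r)\,dr$ with $|s_i|\le1$. Suppose $x_i(t)>0$. Then there is an
interval around $t$ on which $x_i^m>0$ for all large $m$. On this interval
$k_i^m$ is affine with slope $1$, and hence so is $k_i$. Likewise $k_i$ has
slope $-1$ near any $t$ with $x_i(t)<0$. Thus $s\in\sgn(x)$ a.e., and
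$f\in D$.
\end{proof}

\begin{remark}[Existence of the diffusion]
In \cite{DEO} the existence of $x^\eps$ is quoted from the literature. It also
follows from the two lemmas by Yosida approximation, which here is soft
thresholding (cf.\ \cite{DOR}). The argument is included for completeness and
is not used below.

Given $\lambda>0$, let $\sigma(z)$ be the point of $[-1,1]^d$ nearest to
$z/\lambda$, and let $S(z)=z-\lambda\sigma(z)$. Both maps are Lipschitz, and
$\sigma(z)\in\sgn(S(z))$. For any $f\in E$, Picard iteration gives $z\in E$
with
\[
z(t)=f(t)+\int_0^t\{g(S(z(r)))-\mu\sigma(z(r))\}\,dr .
\]
Then $S(z)$ is a solution with input $f-\lambda\sigma(z)$, which lies within
$\lambda\sqrt d$ of $f$. So $D$ is dense, and $D=E$ by Lemma~\ref{closed}. By
Lemma~\ref{energy}, $\Phi(f)(t)$ is a continuous function of $f|_{[0,t]}$.
Hence $\Phi(a+\eps w)$ is adapted, and is the unique strong solution of
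\eqref{sde}.
\end{remark}

\section{Variational representation of the rate function}

Put $J(f)=\frac12\int_0^1\|\dot f(t)\|^2dt$ if $f$ is absolutely continuous
with $f(0)=a$, and $J(f)=+\infty$ for all other $f\in E$.

\begin{proposition}
For every $\varphi\in E$,
\begin{equation}\label{var}
I(\varphi)=\min\{J(f):\ f\in D,\ \Phi(f)=\varphi\}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq}, the inputs whose solution is $\varphi$ are exactly the paths
\[
f(t)=\varphi(t)-\int_0^t\{g(\varphi(r))-\mu s(r)\}\,dr,
\]
with $s$ measurable and $s\in\sgn(\varphi)$ a.e. The integral is Lipschitz in
$t$ and vanishes at $0$. So both sides of \eqref{var} are infinite unless
$\varphi$ is absolutely continuous with $\varphi(0)=a$. In that case
\[
\|\dot f\|=\|\dot\varphi-\{g(\varphi)-\mu s\}\|\ge
\dist(\dot\varphi,b(\varphi))\quad\text{a.e.}
\]
The coordinate $s_i$ is free only on $\{\varphi_i=0\}$. Choose it there to be
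the point of $[-1,1]$ nearest to $(g_i(\varphi)-\dot\varphi_i)/\mu$. This
choice is measurable and gives equality.
\end{proof}

\section{Large deviation: upper and lower bounds}

Let $f^\eps=a+\eps w$. Schilder's theorem \cite[Theorem 5.2.3]{DZ}, translated
by $a$, states that the sets $\{J\le r\}$, $r<\infty$, are compact in $E$, and
that for closed $C\subset E$ and open $O\subset E$,
\[
\limsup_{\eps\to0}\eps^2\ln\IP(f^\eps\in C)\le-\inf_CJ,\qquad
\liminf_{\eps\to0}\eps^2\ln\IP(f^\eps\in O)\ge-\inf_OJ .
\]

\begin{theorem}
Let $A$, $y$, $\mu>0$ and $a\in\R^d$ be arbitrary, let $x^\eps$ solve
\eqref{sde}, and let $I$ be given by \eqref{rate}. Then the sets $\{I\le r\}$,
$r<\infty$, are compact in $E$, and for closed $F\subset E$ and open
$G\subset E$,
\[
\limsup_{\eps\to0}\eps^2\ln\IP(x^\eps\in F)\le-\inf_FI,\qquad
\liminf_{\eps\to0}\eps^2\ln\IP(x^\eps\in G)\ge-\inf_GI .
\]
\end{theorem}

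\begin{proof}
Since $x^\eps$ solves \eqref{sde}, almost surely $f^\eps\in D$ and
$x^\eps=\Phi(f^\eps)$.

\emph{Level sets.} By \eqref{var}, $\{I\le r\}=\Phi(D\cap\{J\le r\})$. By
Lemma~\ref{closed}, this is a continuous image of a compact set.

\emph{Upper bound.} The set $C=\Phi^{-1}(F)$ is closed in $D$, hence in $E$ by
Lemma~\ref{closed}. We have $\IP(x^\eps\in F)=\IP(f^\eps\in C)$, and
$\inf_CJ=\inf_FI$ by \eqref{var}. Apply Schilder's upper bound.

\emph{Lower bound.} Write $\Phi^{-1}(G)=D\cap O$ with $O$ open in $E$. We have
$\IP(x^\eps\in G)=\IP(f^\eps\in O)$, and $\inf_OJ\le\inf_{D\cap O}J=\inf_GI$
by \eqref{var}. Apply Schilder's lower bound.
\end{proof}

\section{Other formulations of the large deviation principle}\label{forms}

It remains to put the Theorem in the terms used in \cite{DEO}.

\subsection{The costs $\tilde L_i$}

Let $b_i^{(1)}=g_i+\mu$ and $b_i^{(2)}=g_i-\mu$ be the $i$-th components of
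the drift on $\{x_i<0\}$ and on $\{x_i>0\}$. The cost $\tilde L_i(x,\beta)$ of
\cite{DEO} is $|\beta-b_i^{(1)}(x)|^2$ if $x_i<0$ and $|\beta-b_i^{(2)}(x)|^2$
if $x_i>0$. If $x_i=0$, it is
\[
L_i^0(x,\beta)=\inf\bigl\{p\,|\beta_1-b_i^{(1)}(x)|^2
+(1-p)\,|\beta_2-b_i^{(2)}(x)|^2\bigr\},
\]
where the infimum is over $0<p<1$ and $\beta_2\le0\le\beta_1$ with
$p\beta_1+(1-p)\beta_2=\beta$. We claim that, for absolutely continuous
$\varphi$ with $\varphi(0)=a$,
\begin{equation}\label{same}
I(\varphi)=\frac12\sum_{i=1}^d\int_0^1
\tilde L_i(\varphi(t),\dot\varphi_i(t))\,dt .
\end{equation}

The squared distance to the box $b(\varphi)$ is a sum over coordinates, and
its $i$-th term is $\tilde L_i(\varphi,\dot\varphi_i)$ wherever
$\varphi_i\ne0$. On $\{\varphi_i=0\}$ we have $\dot\varphi_i=0$ a.e. So,
omitting the argument $x$ of $b_i^{(1)}$ and $b_i^{(2)}$, it suffices to check
that
\[
L_i^0(x,0)=\dist\bigl(0,[b_i^{(2)},b_i^{(1)}]\bigr)^2 .
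\]
By convexity of the square, each value in the infimum is at least
$|p\,b_i^{(1)}+(1-p)b_i^{(2)}|^2$, which proves ``$\ge$''. For ``$\le$'',
suppose first that $b_i^{(2)}<0<b_i^{(1)}$. Then $\beta_j=b_i^{(j)}$ and
$p=-b_i^{(2)}/(2\mu)$ are admissible and give the value $0$. Otherwise the
point of the interval nearest to $0$ is an endpoint; take $\beta_1=\beta_2=0$
and let $p$ tend to $0$ or to $1$. This proves \eqref{same}.

The factor $\frac12$ in \eqref{same} appears in Sections 4 and 5 of
\cite{DEO}, but is dropped from the final formula of that paper. It has to be
kept, since the rate function of an LDP is unique.

\subsection{The Laplace and local forms}

Varadhan's lemma \cite[Theorem 4.3.1]{DZ} states that an LDP whose rate
function has compact level sets implies the Laplace limit for bounded
continuous functions. Hence, for every bounded continuous $h:E\to\R$,
\[
\lim_{\eps\to0}-\eps^2\ln\IE\bigl[e^{-h(x^\eps)/\eps^2}\bigr]
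=\inf_{\varphi\in E}\{I(\varphi)+h(\varphi)\}.
\]

The four conditions of \cite[Section 7]{DEO} follow as well. The level sets of
$I$ are compact, so $I$ is lower semicontinuous. Let $B_\rho$ denote an open
$\rho$-neighbourhood. Given $R>0$, the upper bound shows that the compact set
$K=\{I\le R^2+1\}$ satisfies $\IP(x^\eps\notin B_\rho(K))\le e^{-R^2/\eps^2}$
for each $\rho>0$ and all small $\eps$. Finally, the lower and upper limits of
$\eps^2\ln\IP(x^\eps\in B_\rho(\varphi))$ as $\eps\to0$ lie between
$-I(\varphi)$ and $-\inf_{B_{2\rho}(\varphi)}I$. By lower semicontinuity, both
tend to $-I(\varphi)$ as $\rho\to0$.

\begin{thebibliography}{99}

\bibitem{BDE} M. Bou\'e, P. Dupuis and R. S. Ellis, Large deviations for small
noise diffusions with discontinuous statistics, \emph{Probab. Theory Related
Fields} 116 (2000), 125--149.

\bibitem{Cepa} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann.
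Probab.} 26 (1998), 500--532.

\bibitem{CS} T.-S. Chiang and S.-J. Sheu, Large deviation of diffusion
processes with discontinuous drift and their occupation times, \emph{Ann.
Probab.} 28 (2000), 140--165.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and
Applications}, 2nd ed., Springer, 1998.

\bibitem{DEO} A. Dermoune, K. Es-Sebaiy and Y. Ouknine, Large deviation for
lasso diffusion process, arXiv:1610.00194 (2016).

\bibitem{DOR} A. Dermoune, D. Ounaissi and N. Rahmania, Multilevel Monte Carlo
simulation of a diffusion with non-smooth drift, arXiv:1504.06441 (2015).

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of
Dynamical Systems}, Springer, 1984.

\bibitem{Ras} A. R\u{a}\c{s}canu, Deterministic and stochastic differential
equations in Hilbert spaces involving multivalued maximal monotone operators,
\emph{Panamer. Math. J.} 6 (1996), no.~3, 83--119; arXiv:1402.0748, whose
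numbering we use.

\bibitem{RXZ} J. Ren, S. Xu and X. Zhang, Large deviations for multivalued
stochastic differential equations, \emph{J. Theoret. Probab.} 23 (2010),
1142--1156; arXiv:0912.5271.

\bibitem{Sri} S. S. Sritharan, Stochastic analysis and control of geometric
evolutions, arXiv:2612.00665 (2026).

\bibitem{Tib} R. Tibshirani, Regression shrinkage and selection via the lasso,
\emph{J. Roy. Statist. Soc. Ser. B} 58 (1996), 267--288.

\end{thebibliography}

\end{document}
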